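# Best Arm Identification for Cascading Bandits with an Unknown Click Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

In cascading bandits, a user clicks the first item that attracts her. We study how to identify the best $K$ of $L$ items when she may instead choose among the attractive items by an arbitrary unknown rule. Our algorithm, CascadeSieve, is correct under every such rule. Its time complexity adapts to the unknown probability $\kappa$ with which the rule departs from the cascade. We prove a lower bound that holds even for algorithms that know $\kappa$. At high confidence, the bounds match up to universal constants for two nearby click probabilities. For general click probabilities they match up to a doubly logarithmic factor and an additive term. In particular, protection against all rules costs only a constant factor when users do follow the cascade. In the worst case the cost is polylogarithmic in the relative gap, and we determine its order. If unattractive items can also influence the choice, the cost becomes polynomial. The main tool is a pair of sieve inequalities that enclose each click probability under every rule and nearly coincide under the cascade rule.

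## 1 Introduction

A recommender system shows each user a list of at most $K$ items from a ground set $[L]=\{1,\dots,L\}$. In *cascading bandits* (Craswell et al., 2008; Kveton et al., 2015), item $i$ attracts the user independently with an unknown probability $w(i)$, and she clicks the first attractive item. Zhong, Cheung and Tan (2020) asked how many users are needed to find the $K$ most attractive items with probability $1-\delta$. Their central quantity is the number of items observed per step, which is of order $\min\{K,1/\theta\}$ when the click probabilities are close to $\theta$. When clicks are rare, one list is worth $K$ separate experiments.

This gain rests on knowing what a user does when several items attract her. Suppose that two items with click probabilities $\theta$ and $(1-\gamma)\theta$ are shown in random order, and that a fraction $\kappa$ of users prefer the weaker item when both attract them. The difference between the two click rates is then $\gamma\theta-\kappa(1-\gamma)\theta^2$. For every $\kappa>0$ it has the wrong sign once $\gamma$ is small. Showing items one at a time is safe but gives up the whole gain. We ask how much of the gain survives when the rule is unknown.

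**Main contributions.** We keep the objective and the independent attractions of cascading bandits. The click may follow any randomized rule that depends on the ordered sequence of attractive items. To state the answer simply, let $K$ items have click probability $\theta\le 1/2$ and the others $(1-\gamma)\theta$, with $\gamma\le1/4$. For rules within $\kappa$ of the cascade and small $\delta$, the optimal time is

$$\Theta\Big(\frac{L\log(1/\delta)}{\theta\gamma^2\mu}\Big),\qquad \mu=\max\Big\{1,\ \max_{d=1,2,\dots}\min\Big\{\frac K{d^2},\frac{x^{1/d}}{d\theta}\Big\}\Big\},\qquad x=\min\Big\{1,\frac\gamma\kappa\Big\}.$$

The quantity $\mu$ replaces the number of observations per step. Our results have three parts.

1. One algorithm, correct under all rules, attains this time for every $\kappa$ without knowing it (Theorem 4.1). At $\kappa=0$ it is as fast, up to a constant, as the best algorithm that assumes the cascade.
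2. No algorithm does better, even if it knows $\kappa$ (Theorem 4.3). Both theorems are proved for general click probabilities.
3. If the rule may also depend on the unattractive items, only the term $d=1$ survives, and adaptation to the cascade becomes impossible (Theorem 4.6).

**Literature review.** Zhong et al. (2020) give upper and lower bounds for fixed-confidence identification under the cascade rule, building on the semi-bandit analysis of Jun et al. (2016). Balagopalan et al. (2026) transfer the upper bound to fixed budgets. Vial et al. (2022) show that variance-aware estimates are needed for optimal regret. Kaluguri and Karamchandani (2026) allow noisy observations while keeping the scanning order. Zoghi et al. (2017) and Lattimore et al. (2018) minimize regret over broad classes of click models. Their assumptions ensure that the more attractive of two symmetrically placed items receives more clicks, which the example above violates.

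The closest work on other rules is by Simchowitz, Jamieson and Recht (2016). They give identification guarantees when the user picks an attractive item uniformly at random. They note that uniformity is crucial to their analysis, and conjecture that an adversarial choice is as hard as observing only whether a click occurred. Section 4.3 determines when this holds, for two click probabilities and lists of length at most $K$. Réda et al. (2021) prove that fixed-confidence algorithms cannot adapt to an unknown misspecification of a linear model. Here such adaptation is possible.

Several of our tools come from elsewhere. Polynomial extrapolation in the intensity of an experiment is used by Cortez et al. (2022) for causal inference. Our interpolation nodes are those of Špalek's (2008) dual polynomial for OR. The combination of upper and lower weights follows the vector sieve of Brüdern and Fouvry (1994). Chebyshev polynomials play a similar extremal role in Linial and Nisan (1990) and Wu and Yang (2019). The elimination framework is standard (Even-Dar et al., 2006).

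## 2 Problem Setup

Fix $1\le K<L$ and $\delta\in(0,1/4]$. Item $i$ has a *weight* $w(i)\in[0,1]$, its click probability when shown alone. A *list* is a sequence of between $1$ and $K$ distinct items.

At each step the agent shows a list $S$. Each $i\in S$ is attractive with probability $w(i)$, independently across items and steps. Let $A$ be the subsequence of attractive items. If $A$ is empty, there is no click. Otherwise the user clicks an entry of $A$ drawn from a distribution $\rho(\cdot\mid A)$. The agent sees only which item, if any, was clicked.

We call $\rho$ the *click rule*. Its *deviation* is

$$\kappa(\rho)=\max_A\big[1-\rho(\text{first entry of }A\mid A)\big].$$

Let $\mathcal R_\kappa$ be the set of rules with deviation at most $\kappa$. Then $\mathcal R_0$ contains only the cascade rule, and $\mathcal R_1$ contains all rules. Examples are bottom-up scanning, uniform choice, choice by a fixed preference order (Manzini and Mariotti, 2014), and any mixture of these.

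Under every rule, $S$ receives a click with probability $1-\prod_{i\in S}(1-w(i))$. The best list therefore consists of the $K$ items of largest weight. For the analysis, label the items so that $w(1)\ge\dots\ge w(L)$, and assume $w(K)>w(K+1)$. Put

$$\theta=w(K),\qquad \Delta=w(K)-w(K+1),\qquad \Delta_i=\begin{cases}w(i)-w(K+1),&i\le K,\\ w(K)-w(i),&i>K.\end{cases}$$

A possibly randomized algorithm is *$\delta$-correct on $\mathcal R$* if, for every $\rho\in\mathcal R$ and every weight vector with a unique optimal set, it stops almost surely and outputs that set with probability at least $1-\delta$. Writing $\mathcal T$ for its stopping time, define

$$\mathbb T^*(w,\kappa,\delta)=\inf_{\delta\text{-correct on }\mathcal R_\kappa}\ \sup_{\rho\in\mathcal R_\kappa}\mathbb E_{w,\rho}\,\mathcal T.$$

Under the cascade rule, a short list can be simulated by padding it at the end. So $\mathbb T^*(w,0,\delta)$ is the complexity of exact identification in Zhong et al. (2020), with randomization allowed.

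We write $a\wedge b=\min\{a,b\}$. The symbols $\lesssim$, $\gtrsim$ and $\Theta$ hide universal constants only.

## 3 Algorithm

CascadeSieve works in rounds. A round has a set $D$ of $m$ surviving items, an upper estimate $u$ of their weights, an accuracy $\epsilon$ and a confidence parameter $\beta$. A *random list* of length $\ell$ is a uniformly random sequence of $\ell$ distinct items of $D$. Let $C$ be a sufficiently large universal constant, and let $\operatorname{bin}(a;n,p)=\binom na p^a(1-p)^{n-a}$.

**The plain estimator.** Plain$(\ell)$ shows $N=\lceil C\beta m\max\{u,\epsilon\}/(\ell\epsilon^2)\rceil$ random lists of length $\ell$. Its estimate $\hat w(i)$ is $m/(\ell N)$ times the number of clicks on $i$.

**Sieve weights.** Put $n=\lfloor((m\wedge K)-1)/2\rfloor$. For an integer $d\ge2$, define $d$ nodes and their Lagrange weights at zero:

$$V_d=\{2\}\cup\{1,4,9,\dots,(d-1)^2\},\qquad \omega_v=\prod_{v'\in V_d\setminus\{v\}}\frac{v'}{v'-v}.$$

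Given a scale $h\ge1$ with $hd^2\le n$, put $o_v=huv/n$ and

$$\lambda_d(a)=\sum_{v\in V_d}\omega_v\int_0^1(1+o_v\zeta)^n\operatorname{bin}\Big(a;n,\frac{o_v\zeta}{u(1+o_v\zeta)}\Big)\,d\zeta,\qquad 0\le a\le n.\tag{3.1}$$

Call $(h,d)$ *admissible* if $d\ge2$, $h(d+1)^2\le n$ and $hu(d+1)\le1/20$. For such a pair, let $\lambda_{\rm o}$ and $\lambda_{\rm e}$ be the members of $\{\lambda_d,\lambda_{d+1}\}$ with odd and even index. Define

$$M^-(a,b)=\frac{\lambda_{\rm e}(a)\lambda_{\rm o}(b)}{\sum_{j}\lambda_{\rm o}(j)},\qquad M^+(a,b)=\frac{\lambda_{\rm o}(a)\lambda_{\rm e}(b)+(\lambda_{\rm o}-\lambda_{\rm e})(a)\,(\lambda_{\rm o}-\lambda_{\rm e})(b)}{\sum_j\lambda_{\rm e}(j)}.\tag{3.2}$$

**The bracket estimator.** Bracket$(h)$ uses the largest $d$ for which $(h,d)$ is admissible. Let $\nu$ be the distribution on $\{1,\dots,2n+1\}$ given by

$$\nu(\ell)=\Gamma^{-1}\max_{a+b+1=\ell}\max\{|M^-(a,b)|,|M^+(a,b)|\},$$

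where $\Gamma$ is the normalizing constant. For $\lceil C\beta mu/(h\epsilon^2)\rceil$ steps, draw $\ell\sim\nu$ and show a random list of length $\ell$. A clicked item with $a$ items before it and $b$ after it receives the two scores $mM^\pm(a,b)/\nu(\ell)$. All other items score zero. Return each item's average scores $\hat w^-(i)$ and $\hat w^+(i)$.

**Algorithm 1: CascadeSieve$(\delta,K)$**

Initialize $D=[L]$, $\hat S=\emptyset$ and $u=1$. For $s=1,2,\dots$:

1. Set $\epsilon=2^{-s}$, $\beta=\log(4Ls/\delta)$, $m=|D|$ and $k=K-|\hat S|$.
2. If $u\le44\epsilon$, the round is *coarse*.
   - Put $\alpha=\sqrt{\epsilon/m}$ and show $\lceil C\beta/\alpha\rceil$ random lists of length one. Let $\check w$ be $\alpha$ plus twice the click frequency.
   - Obtain $\hat w$ from Plain$(\ell)$ with $\ell=\max\{1,\ m\wedge K\wedge\lfloor1/(88\check w)\rfloor\}$.
3. Otherwise the round is *fine*.
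   - Run Bracket$(h)$, in decreasing order of $h$, for the powers of two $h\ge1$ such that $(h,2)$ is admissible.
   - As soon as $\hat w^+(i)-\hat w^-(i)\le\epsilon$ for all $i\in D$, end this search and set $\hat w=(\hat w^++\hat w^-)/2$.
   - If this never happens, obtain $\hat w$ from Plain$(1)$.
4. Let $\hat w_{(j)}$ be the $j$-th largest estimate in $D$. Move from $D$ to $\hat S$ every $i$ with $\hat w(i)>\hat w_{(k+1)}+2\epsilon$. Discard every $i$ with $\hat w(i)<\hat w_{(k)}-2\epsilon$.
5. If $|\hat S|=K$, output $\hat S$. If $|\hat S|+|D|=K$, output $\hat S\cup D$. Otherwise set $u=\min\{1,\max_{i\in D}\hat w(i)+\epsilon\}$.

The scale $h$ is the number of observations that the algorithm tries to extract from one step. It is halved until the data certify the required accuracy.

## 4 Main results

The proofs are outlined in Section 5 and completed in Appendix B.

### 4.1 Upper bound

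For an integer $k\ge1$ and $x\in(0,1]$, define the *effective number of observations*

$$\mu(k,x)=\max\Big\{1,\ \max_{d=1,2,\dots}\min\Big\{\frac k{d^2},\frac{x^{1/d}}{d\theta}\Big\}\Big\}.\tag{4.1}$$

Put $x_i=\min\{1,\Delta_i/(\kappa\theta)\}$, with $x_i=1$ if $\kappa=0$. Let $\mathcal N=\{i:\Delta_i\le\theta/4\}$ be the set of items near the threshold. Define

$$H_0=\frac1\theta\Big(\frac LK+\sum_{j>K}w(j)\Big),\qquad H_1(\kappa)=\max_{P\subseteq\mathcal N}\ \sum_{i\in P}\frac{\theta}{\Delta_i^2\,\mu(|P|\wedge K,x_i)}.$$

**Theorem 4.1.** *Let $\kappa\in[0,1]$ and $\rho\in\mathcal R_\kappa$. With probability at least $1-\delta$, Algorithm 1 outputs $[K]$ and*

$$\mathcal T\lesssim\big(K+H_0+\xi H_1(\kappa)\big)\log\frac{L\log(e/\Delta)}\delta,\qquad \xi=1+\log\log\frac e{x_K}.\tag{4.2}$$

*If at least $K$ items have gap $\Delta$, then $\xi$ can be replaced by $1$.*

**Proposition 4.2.** *Interleaving copies of Algorithm 1 gives an algorithm that is $\delta$-correct on $\mathcal R_1$ and whose expected time satisfies the bounds of Theorem 4.1.*

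**Interpretation of the bound.** The term $K+H_0$ pays for separating the items far from the threshold. A near item needs about $\theta/\Delta_i^2$ observations per unit of $\log(1/\delta)$, and a step supplies $\mu$ of them. The maximum over $P$ reflects that a few hard items cannot fill a list.

The rule matters only through the ratio of the relative gap $\Delta_i/\theta$ to $\kappa$. If $\kappa\le\Delta/\theta$, then $\xi=1$ and $\mu(k,x_i)=k\wedge(1/\theta)$, as under the cascade rule. For every $\kappa$, Lemma A.3 gives $H_1(\kappa)\le e\log^2(e/x_K)\,H_1(0)$.

### 4.2 Lower bound

**Theorem 4.3.** *If $\theta\le1/2$, then for every $\kappa\in[0,1]$,*

$$\mathbb T^*(w,\kappa,\delta)\gtrsim\big(H_0+H_1(\kappa)\big)\log(1/\delta).$$

The hard rules are simple. One is the cascade rule. In the other, a fraction $\kappa$ of users scan from the top and pass over each attractive item, except the last, with probability $1/2$.

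### 4.3 Comparison of the upper and lower bounds

Throughout this subsection, assume $\theta\le1/2$ and $\delta\le1/(L\log(e/\Delta))$. The logarithm in (4.2) is then $O(\log(1/\delta))$, which gives the following.

**Corollary 4.4.** *For every $\kappa$ and every $\rho\in\mathcal R_\kappa$, the algorithm of Proposition 4.2 satisfies*

$$\mathbb E_{w,\rho}\mathcal T\lesssim\xi\,\mathbb T^*(w,\kappa,\delta)+K\log(1/\delta).$$

The last term can be dropped when $\theta\le1/K$, since then $H_0\ge L$.

**Specialization to two click probabilities.** Call $w$ *two-level* if $w(i)=\theta$ for $i\le K$ and $w(i)=(1-\gamma)\theta$ for $i>K$, where $0<\gamma\le1/4$. Then $\mathcal N=[L]$ and every $x_i$ equals $x=\min\{1,\gamma/\kappa\}$. By Lemma A.3, the maximum in $H_1$ is attained at $P=[L]$. Also $K+H_0\le L+L/(K\theta)\le H_1$.

**Corollary 4.5.** *For two-level $w$ and every $\kappa\in[0,1]$,*

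$$\mathbb T^*(w,\kappa,\delta)=\Theta\Big(\frac{L\log(1/\delta)}{\theta\gamma^2\mu(K,x)}\Big).$$

*The algorithm of Proposition 4.2 attains this order for all $\kappa$ simultaneously.*

At $\kappa=0$, this improves the upper bound of Zhong et al. (2020) by a factor of order $1/\theta$, through the use of variances, and meets their Kullback–Leibler lower bound. Table 1 evaluates the price of $\kappa>0$.

| Regime | Order of $\mathbb T^*(w,\kappa,\delta)/\mathbb T^*(w,0,\delta)$ |
|---|---|
| $\kappa\le\gamma$, or $K\theta\le\gamma/\kappa$ | $1$ |
| $K\theta=1$ and $\Lambda\ge3$ | $\min\{K,(\Lambda/\log\Lambda)^2\}$ |
| $K\theta\ge\Lambda\ge3$ | $\min\{1/\theta,\Lambda\}$ |

*Table 1. The price of deviation from the cascade, with $\Lambda=\log(\kappa/\gamma)$.*

**Rules that depend on unattractive items.** Our model assumes that deleting an unattractive item does not change the user's choice. To see that this matters, let $\mathcal R_{\rm list}$ be the larger class of rules $\rho(\cdot\mid A,S)$ that may depend on the whole list.

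**Theorem 4.6.** *Let $w$ be two-level, and put $\mu_{\rm list}=\max\{1,K\wedge(\gamma/\theta)\}$.*

*(i) The optimal worst-case expected time on $\mathcal R_{\rm list}$ is $\Theta\big(L\log(1/\delta)/(\theta\gamma^2\mu_{\rm list})\big)$.*

*(ii) Even under the cascade rule, every algorithm that is $\delta$-correct on $\mathcal R_{\rm list}$ has*

$$\mathbb E\mathcal T\gtrsim\frac{(L-K)\log(1/\delta)}{\theta\gamma^2\,(\gamma/\theta+\log(2K))}.$$

*(iii) If the agent sees only whether a click occurred, the optimal expected time is $\Theta\big(L\log(1/\delta)/(\theta\gamma^2)\big)$.*

For $\theta\le\gamma\le K\theta$, the time in (i) is of order $L\gamma^{-3}\log(1/\delta)$. For $\gamma\le\theta=1/K$ and $L\ge2K$, part (ii) shows that guarding against $\mathcal R_{\rm list}$ costs a factor $K/\log(2K)$ even when users follow the cascade.

On these instances, the conjecture of Simchowitz et al. (2016) thus holds for an adversary who sees the list exactly when $K\wedge(\gamma/\theta)=O(1)$. Against an adversary who sees only the attractive items, the identity of the click saves a factor $\mu(K,\gamma)$.

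## 5 Proof sketch

### 5.1 Analysis of partial feedback under an unknown rule

Under the cascade rule, an attractive item wins every conflict with later items and loses every conflict with earlier ones. Another rule can therefore only remove clicks in the first situation and only add clicks in the second. The errors have known signs. We exploit this with extrapolation weights whose remainders also have known signs.

For a function $\lambda$ on $\{0,\dots,n\}$, write $\tilde\lambda(y)=\sum_a\lambda(a)\operatorname{bin}(y;a,u)$.

**Lemma 5.1.** *Let $d\ge2$, $h\ge1$, $u\in(0,1]$, $hd^2\le n$ and $hud\le1/20$. Then:*

*(i) $\tilde\lambda_d(0)=1$, and $(-1)^{d-1}\tilde\lambda_d(y)\ge0$ for all $y\ge1$;*

*(ii) $\sum_{y\ge1}|\tilde\lambda_d(y)|\le(3hud)^d$;*

*(iii) $|\lambda_d|\le g_d$ for a nonincreasing function $g_d$ with $g_d(0)\le64/h$ and $\sum_ag_d(a)\le64$.*

Let $q_i(a,b)$ be the probability that $i$ is clicked in a random list of length $a+b+1$, given that it occupies position $a+1$. Put $w^\pm(i)=\sum_{a,b}M^\pm(a,b)q_i(a,b)$.

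**Theorem 5.2 (Sieve inequalities).** *Let $(h,d)$ be admissible, and suppose $u-\eta\le w(j)\le u$ for all $j\in D$. For every rule $\rho$ and every $i\in D$,*

$$w^-(i)\le w(i)\le w^+(i),\qquad w^+(i)-w^-(i)\le6\big(\kappa(\rho)u+\eta\big)(3hud)^d.$$

The interval is always valid, and the agent can estimate its width. This is why she need not know $\kappa$. By Lemma 5.1(iii), the cost of estimating the endpoints does not grow with $d$.

**Lemma 5.3.** *Suppose $w\le u$ on $D$, and let $\bar w$ be the mean weight in $D$. Given the past, each of the following fails with probability at most $2e^{-2\beta}$.*

*(i) In a coarse round, $\bar w\le\check w\le3\bar w+2\alpha$.*

*(ii) For a given $i$, Plain$(\ell)$ returns $|\hat w(i)-w(i)|\le\epsilon$, provided that $\ell=1$ or $u\ell\bar w\le\epsilon/2$.*

*(iii) For a given $i$ and sign, Bracket$(h)$ returns $|\hat w^\pm(i)-w^\pm(i)|\le\epsilon/4$, provided that $\epsilon\le u$.*

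*Parts (i) and (ii) also hold for rules in $\mathcal R_{\rm list}$.*

### 5.2 Proof sketch of Theorem 4.1

**Concentration.** Let $\mathcal E$ be the event that no conclusion of Lemma 5.3 fails during the run.

**Lemma 5.4.** *We have $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$, the algorithm outputs $[K]$ within $\log_2(8/\Delta)$ rounds. Moreover, at the start of each round, every $i\in D$ satisfies*

$$\Delta_i\le8\epsilon,\qquad u-20\epsilon\le w(i)\le u,\qquad\theta\le u\le\theta+12\epsilon.\tag{5.1}$$

**Time complexity.** Theorem 5.2 shows how far $h$ can fall before the search ends.

**Lemma 5.5.** *Let $\rho\in\mathcal R_\kappa$. On $\mathcal E$, a fine round has $D\subseteq\mathcal N$ and takes*

$$O\Big(\frac{\beta m\theta}{\epsilon^2\mu(m\wedge K,x)}\Big)$$

*steps, where $x=\min\{1,\epsilon/(\kappa\theta)\}$.*

The coarse rounds contribute $K+H_0$ to (4.2), and summing Lemma 5.5 gives $\xi H_1$.

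### 5.3 Proof sketch of Theorem 4.3

**Construct instances.** For $i\in\mathcal N$, let $w^{(i)}$ be obtained from $w$ by decreasing $w(i)$ by $2\Delta_i$ if $i\le K$, and increasing it by $2\Delta_i$ otherwise. Then $[K]$ is not optimal under $w^{(i)}$. For $\theta\le1/2$,

$$w(i)\in[3\theta/4,5\theta/4],\qquad w^{(i)}(i)\in[\theta/2,5\theta/4]\subseteq(0,5/8].\tag{5.2}$$

We hide this change by altering the rule. The following polynomial describes the signal that remains in a list with total attraction rate $t$.

**Lemma 5.6.** *For every $k\ge1$ and $x\in(0,1]$, there is a polynomial $Q(t)=\sum_{l\ge0}Q_lt^l/l!$ with $Q_0=1$ such that*

$$x|Q_l|\le32^{-l}\quad(l\ge1),\qquad Q(t)^2\le\min\Big\{1,\frac{32\theta\mu(k,x)}t\Big\}\quad(0<t\le2k\theta).$$

Let $\rho_{\rm hes}$ choose the $p$-th entry of $A$ with probability $2^{-\min\{p,|A|-1\}}$. Let $\rho_\kappa$ follow $\rho_{\rm hes}$ with probability $\kappa$ and the cascade rule otherwise. Clearly $\rho_\kappa\in\mathcal R_\kappa$.

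**KL divergence.** The next lemma shows that, however long a list is, it carries only about $\mu$ observations of the items in $P$.

**Lemma 5.7.** *Let $\theta\le1/2$, $i\in P\subseteq\mathcal N$ and $x_i\le1/48$. There is a rule $\rho^{(i)}\in\mathcal R_\kappa$ with the following property. The outcome laws $\mathsf P_S$ under $(w,\rho_\kappa)$ and $\mathsf P_S^{(i)}$ under $(w^{(i)},\rho^{(i)})$ coincide if $i\notin S$, and otherwise*

$$\mathrm{KL}\big(\mathsf P_S\,\|\,\mathsf P^{(i)}_S\big)\lesssim\frac{\Delta_i^2}\theta\cdot\frac{\mu(|P|\wedge K,x_i)}{|S\cap P|}.$$

A change of measure, summed over $i$, then gives Theorem 4.3.

## 6 Summary and future work

The speed of best arm identification in cascading bandits depends little on the assumption that users click the first attractive item. The agent can certify the assumption to the accuracy she needs at constant relative cost, and pays a polylogarithmic factor when it fails. It matters much more that unattractive items do not affect the choice.

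Some gaps remain. For general weights, our bounds differ by the factor $\xi$ and the additive $K$. We have not optimized the dependence on $L$ at moderate $\delta$, and the lower bound assumes $\theta\le1/2$. The constants are large, and we make no claim about empirical performance. Our model also retains independent attractions and excludes users who abandon the list. It would be useful to know whether these assumptions can be certified as cheaply.

## Appendix A. Useful facts

**Lemma A.1 (Bernstein's inequality).** *Let $\bar Y$ be the average of $N$ independent copies of $Y$, where $|Y|\le R$ and $\mathbb EY^2\le Rv$. Then*

$$\mathbb P(|\bar Y-\mathbb EY|>t)\le2\exp\Big(-\frac{Nt^2}{2R(v+t)}\Big).$$

We also use $\mathrm{KL}(\mathsf P\|\mathsf P')\le\sum_o(\mathsf P(o)-\mathsf P'(o))^2/\mathsf P'(o)$. For Bernoulli laws this reads $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

**Lemma A.2 (Change of measure; Kaufmann et al., 2016).** *Consider an algorithm that is $\delta$-correct on a class containing $\rho$ and $\rho'$. Suppose $w'(i)<w'(j)$ for some $i\le K<j$. Let $N_S$ count the displays of $S$, and let $\mathsf P_S,\mathsf P'_S$ be the outcome laws under $(w,\rho)$ and $(w',\rho')$. Then*

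$$\sum_S\mathbb E_{w,\rho}[N_S]\,\mathrm{KL}(\mathsf P_S\|\mathsf P'_S)\ge\mathrm{kl}(1-\delta,\delta)\gtrsim\log(1/\delta).$$

*Proof.* Let $E_t$ be the event that $[K]$ is output by step $t$. Under $(w',\rho')$ it has probability at most $\delta$. This holds even if $w'$ has ties, since the probability is continuous in $w'$. By the chain rule and data processing, the left side is at least $\mathrm{kl}(\mathbb P_{w,\rho}(E_t),\mathbb P_{w',\rho'}(E_t))$. Let $t\to\infty$. ∎

**Lemma A.3.** *The function $\mu$ is nondecreasing in both arguments, $\mu(k,x)/k$ is nonincreasing in $k$, and $\mu(k,x)/x$ is nonincreasing in $x$. Moreover $\mu(1,x)=1$, $\mu(k,1)=k\wedge(1/\theta)$, and*

$$\mu(k,x)\ge\frac{\mu(k,1)}{e\log^2(e/x)},\qquad\frac1{\mu(m\wedge K,x)}\le\frac1{\mu(K,x)}+\frac{\log^2(e/x)}m.\tag{A.1}$$

*Proof.* Only (A.1) needs an argument. Let $d_0=\max\{1,\lceil\log(1/x)\rceil\}\le\log(e/x)$. Taking $d=d_0$ gives the first inequality, since $x^{1/d_0}\ge1/e$.

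The second is trivial if $m\ge K$ or $\mu(K,x)=1$. Otherwise, note that both terms in the minimum in (4.1) decrease for $d\ge d_0$. So $\mu(K,x)$ is attained at some $d\le d_0$, and this $d$ gives $\mu(m,x)\ge\min\{m/d_0^2,\mu(K,x)\}$. ∎

## Appendix B. Proofs of main results

### B.1 Proof of Lemma 5.1

Thinning a $\mathrm{Bin}(n,p)$ variable with probability $u$ gives a $\mathrm{Bin}(n,pu)$ variable. Also $(1+o)^n\operatorname{bin}(y;n,o/(1+o))=\binom nyo^y$. Hence

$$\tilde\lambda_d(y)=\binom ny\frac{(hu/n)^y}{y+1}\sum_v\omega_vv^y.$$

**Signs.** Lagrange weights sum to one, so $\tilde\lambda_d(0)=1$. Put $\Pi=\prod_{v\in V_d}v\le d^{2d}$. For $y\ge1$,

$$\sum_v\omega_vv^y=(-1)^{d-1}\,\Pi\sum_v\frac{v^{y-1}}{\prod_{v'\ne v}(v-v')}.$$

The last sum is a divided difference of $t^{y-1}$ of order $d-1$. It vanishes for $y<d$. For $y\ge d$ it equals $\binom{y-1}{d-1}t^{y-d}$ for some $t\in[1,d^2]$. This proves (i).

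**Remainder.** Using $\binom{y-1}{d-1}\le\binom yd$ and $d!\ge(d/e)^d$,

$$\sum_{y\ge1}|\tilde\lambda_d(y)|\le\sum_{y\ge d}\frac{(hud^2)^y}{d!\,(y-d)!}=\frac{(hud^2)^d}{d!}e^{hud^2}\le(e^{21/20}hud)^d\le(3hud)^d.$$

**Envelope.** Put $J=d-1$. For $1\le j\le J$, direct computation gives

$$|\omega_{j^2}|=\frac4{|j^2-2|}\cdot\frac{J!^2}{(J-j)!\,(J+j)!}=\frac4{|j^2-2|}\prod_{l=1}^j\Big(1-\frac j{J+l}\Big)\le\frac{4e^{-j^2/(2J)}}{|j^2-2|}.$$

Since $\sum_{j\ge2}1/(j^2-2)\le1$, we also have $|\omega_2|=\prod_{j=2}^J(1+\frac2{j^2-2})\le e^2$. As $hu\le1/(20d)$,

$$\sum_v|\omega_v|e^{huv}\le8+e^{2.05}<16.\tag{B.1}$$

Fix $v$ and put $p_v=hv/n\le1$. The binomial parameter in (3.1) is $p_v\zeta/(1+o_v\zeta)$. It lies in $[0,p_v]$, and its derivative in $\zeta$ is at least $p_v/4$ because $o_v\le1$. Also $(1+o_v\zeta)^n\le e^{huv}$. So the integral in (3.1) is at most $e^{huv}$ times

$$\frac4{p_v}\int_0^{p_v}\operatorname{bin}(a;n,p)\,dp=\frac{4\,\mathbb P(\mathrm{Bin}(n+1,p_v)>a)}{(n+1)p_v}.$$

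This function of $a$ is nonincreasing, is at most $4/h$, and sums to $4$. Together with (B.1), this proves (iii). ∎

### B.2 Proof of Theorem 5.2

**Reduction to counts.** Generate the attractions of the items other than $i$ in two stages. First, each of their positions is a *candidate* independently with probability $u$. Then an item $j$ in a candidate position is attractive with probability $w(j)/u$.

Condition on there being $y$ candidates before $i$ and $z$ after it. The items in those positions form a uniformly random sequence of $y+z$ distinct items of $D\setminus\{i\}$, whatever $a$ and $b$ are. The rule sees only attractive items. Therefore, given also that $i$ is attractive, the probability that $i$ is clicked is a number $F(y,z)\in[0,1]$ that does not depend on $(a,b)$. Thus

$$q_i(a,b)=w(i)\sum_{y,z}\operatorname{bin}(y;a,u)\operatorname{bin}(z;b,u)F(y,z).$$

Put $G(y,z)=F(y,z)-\mathbf 1\{y=0\}$. Then

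$$G(0,0)=0,\qquad-\kappa(\rho)\le G(0,z)\le0,\qquad0\le G(y,z)\le\kappa(\rho)+\eta/u\quad(y\ge1).$$

For the last bound, note that $i$ can be clicked only if the first candidate is unattractive or the user does not choose the first attractive item.

**Signs.** Let $\widetilde M^\pm(y,z)$ be given by (3.2) with each $\lambda$ replaced by $\tilde\lambda$. This leaves the denominators unchanged. The function $j\mapsto(3huj)^j$ decreases while $3huj\le1/e$. So Lemma 5.1(ii) bounds the remainders of both $\tilde\lambda_{\rm o}$ and $\tilde\lambda_{\rm e}$ by $E=(3hud)^d<1/40$, and both denominators are at least $1-E$.

Since $\tilde\lambda_{\rm o}(0)=\tilde\lambda_{\rm e}(0)=1$, we have $\sum_z\widetilde M^\pm(0,z)=1$. It follows that

$$w^\pm(i)-w(i)=w(i)\sum_{(y,z)\ne(0,0)}\widetilde M^\pm(y,z)\,G(y,z).\tag{B.2}$$

By Lemma 5.1(i), $\tilde\lambda_{\rm o}\ge0$ everywhere, and $\tilde\lambda_{\rm e}\le0$ away from zero. Hence $\widetilde M^-(0,z)\ge0$, and $\widetilde M^-(y,z)\le0$ for $y\ge1$. Every term of (B.2) for $w^-$ is therefore nonpositive.

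Similarly, $\widetilde M^+(0,z)\le0$ for $z\ge1$. For $y\ge1$, the numerator of $\widetilde M^+(y,z)$ equals

$$\tilde\lambda_{\rm o}(y)\tilde\lambda_{\rm o}(z)-\tilde\lambda_{\rm e}(y)\big(\tilde\lambda_{\rm o}(z)-\tilde\lambda_{\rm e}(z)\big)\ge0.$$

Every term of (B.2) for $w^+$ is therefore nonnegative.

**Width.** For either sign,

$$\sum_{(y,z)\ne(0,0)}|\widetilde M^\pm(y,z)|\le\frac{2E+5E^2}{1-E}\le3E.$$

Insert this into (B.2) and use $w(i)\le u$. ∎

### B.3 Proof of Lemma 5.3

(i) By Lemma A.1, the click frequency is within $(\bar w+\alpha)/2$ of $\bar w$ with the stated probability.

(ii) Given that $i$ is displayed, the expected number of other attractive items is at most $(\ell-1)m\bar w/(m-1)\le\ell\bar w$. If $i$ is the only attractive item, it is clicked. So the bias of $\hat w(i)$ is at most $u\ell\bar w$, and it is zero if $\ell=1$. One step contributes a variable bounded by $m/\ell$ with second moment at most $mu/\ell$. Apply Lemma A.1 with $t=\epsilon/2$.

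(iii) Item $i$ is clicked with $a$ items before it and $b$ after it with probability $\nu(a+b+1)q_i(a,b)/m$. So its score $Y^\pm$ has mean $w^\pm(i)$.

Let $g=g_d+g_{d+1}$. Then

$$|M^\pm(a,b)|\le3g(a)g(b)\le3g(0)\,g(\lceil(a+b)/2\rceil).$$

By Lemma 5.1(iii), $\sum_{a,b}|M^\pm(a,b)|\lesssim1$ and $\Gamma\lesssim1/h$. Hence $|Y^\pm|\le m\Gamma\lesssim m/h$, and

$$\mathbb E(Y^\pm)^2\le m\Gamma\sum_{a,b}|M^\pm(a,b)|\,q_i(a,b)\lesssim mu/h.$$

Apply Lemma A.1 with $t=\epsilon/4$. ∎

### B.4 Proof of Lemma 5.4

We show by induction that, until the first failure of a conclusion of Lemma 5.3, each round starts with (5.1) and $\hat S\subseteq[K]\subseteq\hat S\cup D$. This is clear in round one. Since the algorithm has not stopped, $D$ contains both optimal and suboptimal items.

Under (5.1), every call in the round meets the hypotheses of Lemma 5.3. If none fails, then $|\hat w(i)-w(i)|\le\epsilon$ on $D$. For a midpoint this follows from Theorem 5.2, which gives $\hat w^-(i)-\epsilon/4\le w(i)\le\hat w^+(i)+\epsilon/4$.

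Order statistics are then also accurate to within $\epsilon$. The $k$-th largest weight in $D$ is the smallest weight of an optimal survivor, so it is at least $\theta$. The next one is the largest weight of a suboptimal survivor, so it is at most $w(K+1)$. Thus step 4 makes no error, and every remaining item satisfies

$$\theta-4\epsilon\le w(i)\le w(K+1)+4\epsilon.$$

If the algorithm continues, an optimal item remains. The new $u$ is at least every remaining weight and at most $\theta+6\epsilon$. This is (5.1) for the accuracy $\epsilon/2$.

Round $s$ can start only if $\Delta\le8\cdot2^{-s}$. It involves at most $3L^2$ conclusions of Lemma 5.3, so the probability of any failure is at most $\sum_s3\delta^2/(8s^2)\le\delta$. ∎

### B.5 Proof of Lemma 5.5

From $u>44\epsilon$ and (5.1) we get $\theta>32\epsilon$. Hence $D\subseteq\mathcal N$ and $u\le2\theta$. Theorem 5.2 with $\eta=20\epsilon$ gives

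$$w^+(i)-w^-(i)\le132\,(\epsilon/x)\,(3hud)^d.$$

On $\mathcal E$, the search therefore ends at the latest when $(3hud)^d\le x/264$.

Write $\mu=\mu(m\wedge K,x)$. The costs of successive calls grow geometrically, so even a round that reaches Plain$(1)$ takes $O(\beta m\theta/\epsilon^2)$ steps. This settles the case $\mu<2000$.

Otherwise, let $d_*$ attain the maximum in (4.1), and choose a power of two $h\in(\mu/4000,\mu/2000]$. Then

$$hd_*^2\le(m\wedge K)/2000,\qquad hud_*\le x^{1/d_*}/1000.$$

Since $\max\{d_*,2\}+1\le3d_*$, the pair $(h,\max\{d_*,2\})$ is admissible. So the largest admissible $d$ is at least $d_*$, and

$$(3hud)^d\le(3hud_*)^{d_*}\le3x/1000<x/264.$$

The search ends by this $h$, after $O(\beta m\theta/(h\epsilon^2))$ steps. ∎

### B.6 Proofs of Theorem 4.1 and Proposition 4.2

Work on $\mathcal E$. By Lemma 5.4, every $\beta$ is at most a constant times the logarithm in (4.2). We omit this factor below and write $\epsilon_s=2^{-s}$.

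**Coarse rounds.** Here $1/\ell\lesssim1/m+1/K+\bar w+\alpha$, so the round takes

$$O\Big(\sqrt{L/\epsilon_s}+\frac1{\epsilon_s}\Big(\frac LK+\sum_{i\in D}w(i)\Big)\Big)$$

steps. We have $\epsilon_s\ge\max\{\theta,w(i)\}/44$ for every $i\in D$. Summing geometric series, the total is of order at most

$$\sqrt{L/\theta}+\frac L{K\theta}+\sum_i\min\Big\{1,\frac{w(i)}\theta\Big\}\lesssim K+H_0,$$

where we used $\sqrt{L/\theta}\le K+L/(K\theta)$.

**Fine rounds.** Let $P_s=\{i\in\mathcal N:\Delta_i\le8\epsilon_s\}$, which contains $D$. The value $x$ in Lemma 5.5 is at least $x_i/8$ for all $i\in P_s$. By the monotonicity properties in Lemma A.3, round $s$ takes $O(T_s)$ steps, where

$$T_s=\frac\theta{\epsilon_s^2}\sum_{i\in P_s}\frac1{\mu(|P_s|\wedge K,x_i)}\le64H_1.\tag{B.3}$$

Define $T_s'$ in the same way, with $\mu(K,x_i)$ in the denominator. Summing over $s$ for each item gives

$$\sum_sT'_s\lesssim\sum_{i\in\mathcal N}\frac{\theta}{\Delta_i^2\mu(K,x_i)}\le H_1.$$

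If at least $K$ items have gap $\Delta$, then $|P_s|\ge K$ in every fine round. So $T_s=T'_s$ and we are done.

In general, put $B=\log(e/x_K)$. By (A.1), $T_s\le T'_s+\theta B^2/\epsilon_s^2$. If there is a fine round, then $K\in\mathcal N$, and the choice $P=\{K\}$ shows $H_1\ge\theta/\Delta^2$. Let $\bar s=\lfloor\log_2(8/\Delta)\rfloor$. The rounds with $s\le\bar s-\lceil\log_2B\rceil$ contribute $O(H_1+\theta4^{\bar s})=O(H_1)$. There are $O(\xi)$ other rounds, and each is bounded by (B.3). This proves Theorem 4.1.

**Expected time.** We use the parallel simulation device of Chen and Li (2015). For $j\ge1$, run a copy of Algorithm 1 with risk $\delta4^{-j}$ at the steps that are odd multiples of $2^{j-1}$. Return the first output. The error probability is at most $\sum_j\delta4^{-j}\le\delta$.

Let $J$ be the first copy whose event $\mathcal E$ holds, so that $\mathbb P(J\ge j)\le4^{1-j}$. If $T$ is the bound of Theorem 4.1 at risk $\delta$, then $\mathcal T\le2^J(1+J)T$. Hence $\mathbb E\mathcal T\lesssim T$. ∎

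### B.7 Proof of Lemma 5.6

Write $\mu=\mu(k,x)$ and $\tau=32\theta\mu$. Let $d\ge0$ be the largest integer with $d^2\mu<k$. For $1\le l\le d$ we have $k/l^2>\mu$, so (4.1) forces

$$x\le(l\theta\mu)^l.\tag{B.4}$$

Put $R=(2d+1)^2\tau$. Since $(d+1)^2\mu\ge k$, we have $R\ge2k\theta$. Define

$$Q(t)=\sum_{l=0}^d\frac{(-1)^l}{2l+1}\binom{d+l}{2l}\Big(\frac{4t}R\Big)^l.$$

The expansion of the Chebyshev polynomial of degree $2d+1$ gives

$$Q(R\sin^2\varphi)=\frac{\sin((2d+1)\varphi)}{(2d+1)\sin\varphi}.$$

Therefore $Q(t)^2\le\min\{1,\tau/t\}$ on $(0,R]$. By the AM–GM inequality, $(2l)!\binom{d+l}{2l}\le(d+\frac12)^{2l}$. So for $1\le l\le d$,

$$|Q_l|\le\frac{l!}{(2l+1)!}\,\tau^{-l}\le(l\tau)^{-l}.$$

Together with (B.4), this gives $x|Q_l|\le32^{-l}$. ∎

### B.8 Proof of Lemma 5.7

Write $\rho=\rho_\kappa$, $k=|P|\wedge K$ and $w^{(i)}(i)=(1+\sigma)w(i)$. Since $x_i\le1/48$, we have $\Delta_i=\kappa\theta x_i$ and $|\sigma|\le3\kappa x_i\le\kappa/16$. Take $Q$ from Lemma 5.6 for $(k,x_i)$. Then

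$$|\sigma Q_l|\le3\kappa\,32^{-l}\le\kappa2^{-l-2}\qquad(l\ge1).\tag{B.5}$$

For $j\in P$, put $r_j=-\log(1-w(j))$. By (5.2), $r_j\in[3\theta/4,2\theta]$.

**The alternative rule.** Let $A$ be a nonempty sequence in $P\setminus\{i\}$. For $j\in A$, take independent $\mathrm{Poisson}(r_j)$ variables $X_j$, each conditioned to be positive, and let $X$ be their sum. Define

$$\psi_j(A)=\mathbb E[Q_XX_j/X],\qquad\psi(A)=\sum_{j\in A}\psi_j(A)=\mathbb E\,Q_X.$$

Set these quantities to zero if $A$ has an entry outside $P$. Since $X\ge|A|$, (B.5) bounds both $|\sigma\psi_j(A)|$ and $|\sigma\psi(A)|$ by $\kappa2^{-|A|-2}$.

Let $\rho^{(i)}=\rho$ on sequences that do not contain $i$. Let $A^+$ contain $i$ and at least one other item, and let $A$ be $A^+$ with $i$ deleted. Define

$$\begin{aligned}(1+\sigma)\rho^{(i)}(i\mid A^+)&=\rho(i\mid A^+)+\sigma\psi(A),\\(1+\sigma)\rho^{(i)}(j\mid A^+)&=\rho(j\mid A^+)+\sigma\rho(j\mid A)-\sigma\psi_j(A),\qquad j\in A.\end{aligned}\tag{B.6}$$

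The values $\rho^{(i)}(\cdot\mid A^+)$ sum to one. They are nonnegative because of two properties of $\rho$.

- Every entry of $A^+$ has probability at least $\kappa2^{-|A|}$.
- We have $\rho(j\mid A^+)\ge\frac\kappa4\rho(j\mid A)$. Indeed, the first entry of $A$ is first or second in $A^+$, so it keeps probability at least $\kappa/4$. The probability of any other entry is at worst halved by inserting $i$.

Thus each correction in (B.6) is at most a quarter of the leading term in absolute value. The first entry of $A^+$ has probability at least

$$\frac{1-\kappa/2-\kappa/16-\kappa/8}{1+\kappa/16}\ge1-\kappa,$$

so $\rho^{(i)}\in\mathcal R_\kappa$.

**The outcome laws.** The laws coincide if $i\notin S$. Fix $S\ni i$, and condition on the sequence $A$ of attractive items other than $i$. If $A$ is empty, the alternative moves probability $\sigma w(i)$ from "no click" to $i$. Otherwise, (B.6) shows that the probability of $i$ changes by $\sigma w(i)\psi(A)$, and that of $j\in A$ changes by $-\sigma w(i)\psi_j(A)$.

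Put

$$I=(S\cap P)\setminus\{i\},\qquad t=\sum_{j\in I}r_j\le2k\theta,\qquad Z=\prod_{j\in S\setminus\{i\}}(1-w(j))\le e^{-t}.$$

To average over $A$, declare $j\in I$ attractive when an unconditioned $\mathrm{Poisson}(r_j)$ variable $X_j$ is positive. Their sum $X$ is $\mathrm{Poisson}(t)$, and $\mathbb E[X_j/X\mid X]=r_j/t$ on $\{X\ge1\}$. Hence $\mathsf P_S^{(i)}-\mathsf P_S$ equals $\sigma w(i)Z$ times

$$Q(t)\ \text{ at }i,\qquad-1\ \text{ at "no click"},\qquad\frac{r_j}t\big(1-Q(t)\big)\ \text{ at }j\in I,$$

and it vanishes at all other outcomes.

**The divergence.** Consider only the events in which at most one item is attractive. By (5.2) and $w(j)/(1-w(j))\ge r_j$,

$$\mathsf P^{(i)}_S(i)\ge\theta Z/2,\qquad\mathsf P_S^{(i)}(\text{no click})\ge3Z/8,\qquad\mathsf P_S^{(i)}(j)\ge3Zr_j/8.$$

Since $|\sigma|w(i)=2\Delta_i$ and $|Q(t)|\le1$, the $\chi^2$ bound gives

$$\mathrm{KL}(\mathsf P_S\|\mathsf P_S^{(i)})\lesssim\Delta_i^2Z\Big(\frac{Q(t)^2}\theta+1+\frac1t\Big),$$

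where the last term is absent if $I=\emptyset$. In that case the divergence is $O(\Delta_i^2/\theta)$, as required. Otherwise $Z\le\min\{1,1/t\}$, and Lemma 5.6 bounds the divergence by $O(\Delta_i^2\mu(k,x_i)/t)$. Finally, $t\ge\frac38\theta|S\cap P|$. ∎

### B.9 Proof of Theorem 4.3

Fix an algorithm that is $\delta$-correct on $\mathcal R_\kappa$.

**The cascade rule.** Let $n_i$ be the expected number of times that $i$ is examined. A step has at most one click, examines at most $K$ items, and examines each item at most once. So

$$\sum_iw(i)n_i\le\mathbb E\mathcal T,\qquad\sum_in_i\le K\,\mathbb E\mathcal T,\qquad n_i\le\mathbb E\mathcal T.\tag{B.7}$$

If only $w(i)$ is changed, to $w'(i)$, then the sum in Lemma A.2 equals $n_i\,\mathrm{kl}(w(i),w'(i))$. For $j>K$ we have $\mathrm{kl}(w(j),3\theta/2)\le6\theta$, so $n_j\gtrsim\log(1/\delta)/\theta$. With (B.7), this gives $\mathbb E\mathcal T\gtrsim H_0\log(1/\delta)$.

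If $\mathcal N=\emptyset$, we are done. Otherwise let $P$ attain $H_1(\kappa)$, and put $k=|P|\wedge K$. The alternatives $w^{(i)}$ give $n_i\gtrsim\theta\Delta_i^{-2}\log(1/\delta)$ for $i\in P$. By (B.7) and (5.2), $\sum_{i\in P}n_i\le\frac43\mu(k,1)\mathbb E\mathcal T$. Since $\mu(k,x_i)\ge x_i\mu(k,1)$, we obtain

$$\mathbb E\mathcal T\gtrsim\log(1/\delta)\sum_{i\in P:\,x_i>1/48}\frac\theta{\Delta_i^2\mu(k,x_i)}.$$

**The rule $\rho_\kappa$.** Let $P'=\{i\in P:x_i\le1/48\}$. By Lemma 5.7, every list $S$ satisfies

$$\sum_{i\in P'}\frac\theta{\Delta_i^2\mu(k,x_i)}\,\mathrm{KL}(\mathsf P_S\|\mathsf P_S^{(i)})\lesssim1.$$

Multiply by $\mathbb E N_S$, sum over $S$ and apply Lemma A.2. Under $\rho_\kappa$, this gives

$$\mathbb E\mathcal T\gtrsim\log(1/\delta)\sum_{i\in P'}\frac\theta{\Delta_i^2\mu(k,x_i)}.$$

Both rules lie in $\mathcal R_\kappa$. The largest of the three bounds is at least a third of their sum. ∎

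### B.10 Verification of Table 1

The ratio has the order of $\mu(K,1)/\mu(K,x)$. In the first row, $d=1$ attains $\mu(K,1)$.

In the second row, the ratio is $K\wedge\min_d\max\{d^2,de^{\Lambda/d}\}$. The choice $d=\lceil2\Lambda/\log\Lambda\rceil$ has $e^{\Lambda/d}\le\sqrt\Lambda\le d$. On the other hand, every $d\le\Lambda/(2\log\Lambda)$ has $e^{\Lambda/d}\ge\Lambda^2$.

In the third row, $x^{1/d}/d\le1/(e\Lambda)$ for all $d$. At $d=\lceil\Lambda\rceil$, both terms in the minimum in (4.1) are $\gtrsim1/(\theta\Lambda)$. ∎

### B.11 Proof of Theorem 4.6

Here every gap equals $\Delta=\gamma\theta$.

**(i)** For the upper bound, replace step 3 of Algorithm 1 by Plain$(\ell)$ with $\ell=\max\{1,\ m\wedge K\wedge\lfloor\epsilon/(2u^2)\rfloor\}$. Lemma 5.3(ii) applies, so Lemma 5.4 holds on $\mathcal R_{\rm list}$. In a fine round, $\epsilon\ge\Delta/8$ and $u\le2\theta$, which gives $m/\ell\lesssim L/\mu_{\rm list}$. Up to the logarithmic factor, the fine rounds cost $O(L\theta/(\Delta^2\mu_{\rm list}))$ in total. The coarse rounds cost $O(K+H_0)=O(L/(\theta\mu_{\rm list}))$. Now interleave copies as in B.6.

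For the lower bound, if $\gamma>1/48$ then $\mu(K,1)\le48\mu_{\rm list}$, and Theorem 4.3 with $\kappa=0$ suffices. Otherwise repeat B.8 with $\kappa=1$, $P=[L]$ and $x_i=\gamma$. The coefficients of $Q$ may now depend on the list, through its value $t$. Put $\tau=32\theta\mu_{\rm list}$.

- If $t\le\tau$, take $Q\equiv1$.
- If $t>\tau$, take $Q_0=1$, $Q_1=-1/t$ and no further terms. Since $\tau<t\le2K\theta$, we have $\mu_{\rm list}<K$. Hence $\mu_{\rm list}\ge\gamma/\theta$ and $\gamma|Q_1|\le1/32$.

In both cases (B.5) holds, and $Q(t)^2\le\min\{1,\tau/t\}$ at the one point where $Q$ is evaluated. So Lemma 5.7 holds with $\mu_{\rm list}$ in place of $\mu$ and with $\rho^{(i)}\in\mathcal R_{\rm list}$. Conclude as in B.9.

**(ii)** Fix $j>K$, and raise its weight from $p=\theta-\Delta$ to $p'=\theta+\Delta$. Suppose that $j$ has $a$ items before it and $b$ after it in $S$. Let $f$ be the probability that some later item is attractive. Then $f\ge\frac12\min\{1,3b\theta/4\}$.

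If $f<2\gamma$, keep the cascade rule on $S$. The divergence is $O(\Delta^2/\theta)$. This case requires $b<6\gamma/\theta$.

If $f\ge2\gamma$, change the rule as follows. When $j$ is the first of several attractive items, the user clicks the second one with probability $(p'-p)/(p'f)\le1$. Given that no earlier item is attractive, $j$ is then clicked with probability $p$, as before. Probability $2\Delta(1-f)$ moves from "no click" to "a later click", and the conditional law of the later click is unchanged. The $\chi^2$ bound gives a divergence of order at most

$$e^{-3a\theta/4}\,\frac{\Delta^2}f\lesssim\Delta^2\Big(e^{-3a\theta/4}+\frac1{b\theta}\Big).$$

For every list, the divergences of these $L-K$ alternatives therefore sum to $O\big(\frac{\Delta^2}\theta(\gamma/\theta+\log(2K))\big)$. Summing Lemma A.2 over $j$ proves (ii).

**(iii)** For the upper bound, use Plain$(1)$ in every round and interleave copies. On $\mathcal E$, a round takes $O(\beta L(\theta+\epsilon)/\epsilon^2)$ steps, and $\epsilon\ge\Delta/8$.

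For the lower bound, let $S\ni i$ have length $\ell$, and define $Z$ as in B.8, so that $Z\le2e^{-\ell\theta/2}$. Passing to $w^{(i)}$ changes the probability of no click by $2\Delta Z$. Under $w^{(i)}$, the probability of no click is at least $3Z/8$, and that of a click is at least $1-e^{-\ell\theta/2}$. The divergence is therefore of order at most

$$\frac{\Delta^2Z}{1-e^{-\ell\theta/2}}\lesssim\frac{\Delta^2}{\ell\theta}.$$

Its sum over $i\in S$ is $O(\Delta^2/\theta)$. Lemma A.2 applies unchanged to this feedback, and summing it over $i\in[L]$ completes the proof. ∎
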